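# An indeterminacy theorem for dynamic portfolio choice for survival

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent withdraws a fixed amount $c$ each period and divides the remaining wealth between a risk-less asset with gross return $r>1$ and a risky asset with i.i.d. returns. She maximizes the probability of never being ruined. We ask what this objective implies about the dependence of her portfolio on wealth. Fix $r<7/6$ and a compact interval of wealth in $[7c,\,cr/(r-1))$. We prove that every upper semi-continuous portfolio correspondence on this interval is a limit, in the Hausdorff distance between graphs, of optimal policy correspondences for smooth, compactly supported return densities. In particular, every continuous portfolio rule is a uniform limit of optimal policies. The mean return can be fixed at any level above $2r/3$. Survival is unlikely in these examples. A second theorem, for $r$ sufficiently close to one (depending on the target and the accuracy), gives the same approximation on any compact interval of normalized wealth strictly between ruin and safety, with an arbitrarily small probability of ruin.

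*Keywords:* Survival; Ruin; Dynamic portfolio choice; Indeterminacy; Risk preference

## 1. Introduction

A theory of risk taking that lets the analyst choose the utility function can fit many patterns of behavior, and so explains few of them. The survival criterion, a dynamic descendant of the safety-first rule of A.D. Roy (1952), appears to avoid this difficulty. Once the subsistence requirement is given, no preference parameter is left to choose.

S. Roy (1995) developed this theory in discrete time, with the aim of explaining why the poor gamble and the better-off are cautious. He proved that an agent close to ruin holds only the risky asset, and that an agent who can just live off interest holds none of it. On the range between these extremes he obtained only a lower bound on the risky share. In his footnote 9 he raised the question of monotonicity there, and suggested that the answer depends on the distribution of returns.

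Diffusion models, studied by Majumdar and Radner (1991) and Browne (1997), encourage the hope of a general pattern. With a random lifetime, Young (2004) found that the ruin probability is a power of the shortfall from the safe level of wealth, and that the risky holding falls linearly with wealth. When borrowing is forbidden, the holding is the smaller of wealth and this linear function (Bayraktar and Young, 2007). The risky share is then non-increasing.

In discrete time, particular irregularities are known. Bold play, which is optimal in the subfair red-and-black of Dubins and Savage (1965), can fail under a house limit (Schweinsberg, 2005). In solvency games, where the agent chooses from a finite menu of unrelated lotteries, the optimal choice need not become constant at high wealth (Berger et al., 2008), or even periodic (Guilmant et al., 2026). These examples do not tell us which policies can occur.

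We answer that question, up to approximation, for Roy's model. On any compact interval of wealth at or above seven times subsistence and strictly below the safe level, *every* portfolio rule is approximately optimal for some smooth return density. This holds for each given interest rate, and the mean of the risky return can be below, equal to or above the safe return. The risky share may rise with wealth, oscillate, or follow any prescribed continuous curve. For interest rates sufficiently near zero we also obtain this conclusion with a ruin probability close to any given power of the shortfall. The value function can thus look like the one in the diffusion model while the policy is arbitrary.

The closest results in spirit are the theorems of Sonnenschein (1972), Mantel (1974) and Debreu (1974) on excess demand, and of Boldrin and Montrucchio (1986) on optimal growth. In those theorems, preferences are constructed to suit the target. Here the objective is fixed. We choose one density, which is the same at every wealth level, and all available gambles are multiples of one another.

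Two ingredients have precedents. Berger et al. and Guilmant et al. use actions that are tied to leading order and separated by smaller terms. Chen (2026) observes staircase-shaped value functions near an absorbing boundary in a related discounted model.

Section 2 describes the model. Section 3 explains and states the results, and Section 4 proves them.

## 2. The model

Fix $c>0$ and $r>1$. An agent with wealth $W_t\ge c$ consumes $c$ and places a share $\alpha_t\in[0,1]$ of the remainder in the risky asset, so that

$$W_{t+1}=(W_t-c)\big(\alpha_t\rho_t+(1-\alpha_t)r\big). \tag{1}$$

The returns $\rho_t$ are i.i.d., and $\alpha_t$ may depend on the past. Let $V(w)$ be the largest attainable probability, from $W_0=w$, that $W_t\ge c$ for all $t$. Survival can be guaranteed from the *safe level* $B=cr/(r-1)$.

Call a return density *admissible* if it is $C^\infty$ on $\mathbb R$ and is positive exactly on an interval $(a,b)$, where $0<a<r<b<\infty$. Such densities satisfy Assumption 1 of Roy (1995). His Theorem 1 gives, for $w\ge c$,

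$$V(w)=\max_{0\le\alpha\le1}E\,V\big((w-c)(\alpha\rho+(1-\alpha)r)\big). \tag{2}$$

Let $\phi(w)$ be the set of maximizers. The same theorem shows that $\phi$ is upper semi-continuous, and that the stationary optimal policies are exactly its measurable selections. It also implies that $\phi(B)=\{0\}$, and that $1\in\phi(w)$ for $c\le w\le c(1+1/r)$.

All intervals below are non-degenerate. A *target* over a compact interval $I$ is a compact set $\Gamma\subset I\times[0,1]$ whose projection on the first coordinate is $I$. Equivalently, it is the graph of an upper semi-continuous correspondence with non-empty compact values. Distances between targets are Hausdorff distances.

## 3. Main results

We use two constructions. In the first, the risky asset almost always returns about $2r/3$ and occasionally pays a prize. The agent holds a budget, the logarithm of her inverse shortfall from $B$. Each stake uses up part of this budget and buys a chance of reaching safety. We calibrate the prizes so that many stakes offer the same chance per unit of budget.

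The ties are broken by near misses. For each stake that we wish to induce, we add a prize that leaves the agent just short of $B$. The value of this outcome depends on the wealth from which she started. By varying the probabilities of the near misses, we can make the stakes optimal in any order we choose.

This construction needs some room above the ruin level. We require that

$$r(w-c)(1-\alpha/3)>c\,(1+r^{-1}+r^{-2}+r^{-3})\qquad\text{for all }(w,\alpha)\in\Gamma. \tag{3}$$

That is, the agent can still finance four withdrawals after the return $2r/3$. If $w\ge7c$, the left side is at least $4rc$, so the inequality holds for every share.

In the second construction the risky asset usually returns almost exactly $r$, and now and then pays a windfall. The ruin probability is nearly a staircase, with one step for each withdrawal that the agent can finance. We add small losses whose density oscillates. At certain stakes these oscillations line up with the steps, and the losses do less harm. The shape of the steps changes slowly with wealth, and this determines which stake is best. To compare different interest rates we use normalized wealth, $z=(w-c)/(B-c)$.

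The results have limits. The densities depend on the target, have many modes, and have very large upper endpoints $b$. The advantage of the optimal portfolio over its rivals is small. We prove approximation rather than exact realization, and make no claim about unimodal or log-concave returns.

Some restriction on wealth is necessary. By the facts recalled in Section 2, the interval cannot contain $B$, and the constant 7 cannot be replaced, for all $r$, by a number below 2. We do not know the best constant.

**Theorem 1** (Given interest rate). *Fix $c>0$, $r>1$ and $\bar\rho>2r/3$. Let $\Gamma$ be a target over a compact interval $I\subset(c,B)$. Suppose that $I\subset[7c,B)$ or, more generally, that (3) holds. For every $\varepsilon>0$ there is an admissible density with mean $\bar\rho$ for which the graph of $\phi$ over $I$ is within $\varepsilon$ of $\Gamma$.*

**Theorem 2** (Prescribed ruin probability). *Fix $p>0$, $\varepsilon\in(0,1)$, and a target $\Gamma$ over a compact interval $I\subset(0,1)$. There is $r_0>1$ such that, for every $r\in(1,r_0)$ and $c>0$, some admissible density has both of the following properties.*

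*(i) The graph of $\phi$, regarded as a correspondence of $z\in I$, is within $\varepsilon$ of $\Gamma$.*

*(ii) For $z\in I$, $\;\big|1-V(w)-(1-z)^p\big|\le\varepsilon(1-z)^p$.*

For large $p$, the ruin probability in (ii) is as small as we please throughout $I$.

**Corollary 1.** *Let $1<r<7/6$ and $\bar\rho>2r/3$, and let $I\subset[7c,B)$ be a compact interval. Consider the admissible densities with mean $\bar\rho$.*

*(i) The closure of the set of graphs of $\phi$ over $I$ is the set of all targets over $I$.*

*(ii) For every continuous $f:I\to[0,1]$ and $\varepsilon>0$, there is a density for which every stationary optimal policy is within $\varepsilon$ of $f$ throughout $I$.*

*(iii) For every $\varepsilon\in(0,1/2)$, there is a density for which each subinterval of $I$ of length $\varepsilon$ contains a wealth level at which a share below $\varepsilon$ and a share above $1-\varepsilon$ are both optimal.*

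## 4. Proofs

The argument has three parts.

1. We change variables and reduce the problem to inducing finitely many stakes in a given order (Lemmas 1 and 2).
2. We solve this problem for fixed $r$ with a law that has atoms, and then smooth the law (Lemmas 3–5). This proves Theorem 1.
3. We compute the effect of oscillating losses on a staircase, and show that the ruin probability is close to that staircase (Lemmas 6–8). This proves Theorem 2.

Write $\rho=r(1+\zeta)$, and let $\mu$ be the law of $\zeta$. The state will be the *shortfall* $x=1-z=(B-w)/(B-c)$. The agent is safe if $x\le0$ and ruined if $x>1$. For $0<x\le1$, her control is the *stake* $u=\alpha(1-x)/x$. Equation (1) becomes

$$x'=rx(1-u\zeta),\qquad 0\le u\le\bar u(x):=1/x-1. \tag{4}$$

Note that $x'\le r$. The inequality in (3) becomes

$$rx(1+u/3)<r^{-3}. \tag{5}$$

We now write $V_\mu(x)$ for the value, and put $Q_\mu(x,u)=\int V_\mu(x')\,d\mu$. We also use the coordinate $s=\log_r(1/x)$, and write $s'$ for its next value.

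**Lemma 1.** *For any law $\mu$ on $[-1,\infty)$, the function $V_\mu$ is non-increasing, equals $\max_uQ_\mu(x,u)$ on $(0,1]$, and is attained by a stationary policy. It is non-decreasing in $\mu$ under first-order stochastic dominance. The function $Q_\mu(x,u)$ is jointly upper semi-continuous in $(x,u,\mu)$, with the weak topology on laws.*

**Proof.** The finite-horizon values are $V^0=\mathbf 1_{\{x\le1\}}$ and

$$V^{k+1}(x)=\mathbf 1_{\{x\le1\}}\max_{0\le\alpha\le1}\int V^k\big(r-r(1-x)(1+\alpha\zeta)\big)\,d\mu .$$

By induction and the portmanteau theorem, they have the stated monotonicity properties and are jointly upper semi-continuous in $(x,\mu)$. They decrease to a limit with the same properties. The limit satisfies the optimality equation, because decreasing limits of upper semi-continuous functions commute with maximization over a compact set.

The limit bounds the survival probability of every policy. Under a measurable maximizing selection, its value along the path, stopped at ruin, is a martingale in $[0,1]$ that vanishes at ruin. The probability of surviving to any date is therefore at least its initial value. Hence the limit is $V_\mu$. The portmanteau theorem gives the assertion about $Q_\mu$. □

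Express the target in the coordinates $(x,\alpha)$, over a compact interval $J\subset(0,1)$. For large $N$, take equally spaced points

$$1>x_0>x_1>\dots>x_{N+1},\qquad J=[x_{N+1},x_1],$$

and let $J_i=[x_{i+1},x_i]$ for $1\le i\le N$. Given stakes $u_0,\dots,u_N$ and $\varepsilon_1>0$, define the compact sets

$$X_i=\{(x,u):x\in J_i,\ 0\le u\le\bar u(x),\ |u-u_{i-1}|\ge\varepsilon_1,\ |u-u_i|\ge\varepsilon_1\}.$$

**Lemma 2.** *Given $\varepsilon>0$, for all large $N$ there are $\varepsilon_1>0$ and stakes $u_j\in(0,\bar u(x_j))$, with pairwise irrational ratios, that have the following property. If no pair in $X_1\cup\dots\cup X_N$ is optimal, then the graph of $\phi$ over $J$ is within $\varepsilon$ of $\Gamma$. If (3) holds, each $(x_j,u_j)$ can be taken to satisfy (5).*

**Proof.** Fix a finite $\varepsilon/3$-net of $\Gamma$. For large $N$, choose points $(y_j,\alpha_j)\in\Gamma$, $0\le j\le N$, so that $\max_j|y_j-x_j|\to0$ as $N\to\infty$ and each point of the net is chosen for two consecutive indices. Choose $u_j$, with irrational ratios, so that the share $u_jx_j/(1-x_j)$ lies in $(0,1)$ and is within $1/N$ of $\alpha_j$. By compactness, (3) then gives (5) for large $N$.

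Take $N$ large and $\varepsilon_1$ small. A feasible pair $(x,u)\notin X_i$ with $x\in J_i$ then corresponds to a point within $\varepsilon/3$ of $(y_{i-1},\alpha_{i-1})$ or $(y_i,\alpha_i)$. Thus every optimal point is close to $\Gamma$. Each point of the net is close to an optimal point, because it was used for two consecutive indices. □

For $\gamma\in(0,1]$ and $L\ge1$, define the *bonuses*

$$f_j(x)=L^j(x_j^\gamma-x^\gamma),\qquad 0\le j\le N.$$

We have $f_j\le L^j$, and $f_j(x)\le0$ for $x\ge x_j$. Given $H\ge0$, we can therefore fix $L$ so large that, for $1\le i\le N$,

$$\begin{aligned}
&f_{i-1}\ge(H+3)L^{i-2}&&\text{on }J_i,\\
&f_j\le L^{i-2}&&\text{on }J_i,\text{ for }j\ne i-1,i,\\
&f_j\le L^{i-2}&&\text{on }[x_{i-1},1],\text{ for all }j.
\end{aligned} \tag{6}$$

### 4.1. A given interest rate

Apply Lemma 2 with $N$ so large that $\sqrt r\,x_{i+1}\ge x_{i-1}$ for all $i$. Put $\bar s=\log_r(1/x_{N+1})$, and use (6) with $\gamma=1$ and $H=\lfloor2\bar s\rfloor+1$. For a large integer $n$, set

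$$d=n^{-5},\quad \xi=n^{-6},\quad \delta=n^{-7},\quad \tau=n^{-8},\quad S=\delta\tau=n^{-15},\quad \omega=n^{-16},\quad \theta=n^{-17}.$$

All asymptotic estimates in this subsection are uniform over the stated ranges as $n\to\infty$.

Under the law $\mu_0$, there is a *loss* $\zeta=-1/3$ with probability $1-\tau$. Otherwise there is a *small gain* $\zeta=\xi Y$, with $Y$ uniform on $[0,1]$.

Parametrize stakes by $u(e)=3(r^e-1)$. A loss gives $s'=s-1-e$, and a small gain gives $s'\ge s-1$. Feasibility implies $e\le s$. For $0\le e\le\bar s+1$, define the *price* of $e$ as the expected fall in $s$ under $\mu_0$:

$$P(e)=1+(1-\tau)e+\tau E\log_r\big(1-u(e)\xi Y\big)=1+(1-\tau)e+O(\tau\xi e). \tag{7}$$

For large $n$ we have $1/2\le P'\le1$. Next define

$$T_1=d\mathbb Z\cap[2n^{-2},\bar s+1],\qquad T_2=\bigcup_{k=0}^{n^3-1}\big(\omega+k(d+\tau)+[0,\tau]\big).$$

Then $T_2\subset[\omega,\omega+n^{-2}]$. Since $n^3\tau=d$, the set $T_2$ meets every residue class modulo $d$.

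Let $e_j$ be a point of $d(\mathbb Z+\frac12)$ nearest to $\log_r(1+u_j/3)$. Define $e_j'>e_j$ by

$$1-u(e_j)/u(e_j')=\xi/r,$$

so that $e_j'-e_j$ is of exact order $\xi$. Put $T=T_1\cup T_2\cup\{e_0,\dots,e_N\}$. The gaps between the components of $T$ have lengths between $d/2$ and $n^{-2}$.

Define a right-continuous function $\psi$ on $[0,\bar s+1]$ as follows. It is zero below $\omega$, it equals $P$ on $T_1\cup T_2$, and

$$\psi(e_j)=P(e_j)-SL^j(1-x_j),\qquad \psi(e_j')=\psi(e_j)+\delta L^j .$$

On each remaining gap it keeps its value at the left endpoint. Since $S\ll\delta\ll\xi\ll d$, the function $\psi$ is non-decreasing and $\psi\le P$ for large $n$.

Let $\nu$ be the image of the measure $d\psi(t)$ under $t\mapsto1/u(t)$. We call $1/u(t)$ the *prize of rank $t$*. It brings safety exactly when $t\le e$. The total mass $|\nu|$ is bounded. Our law is

$$\mu=(1-\theta|\nu|)\mu_0+\theta\nu,$$

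and we write $V$ and $Q$ for $V_\mu$ and $Q_\mu$. We first evaluate states close to safety.

**Lemma 3.**

*(a) $V(x)=O(\tau\log n)$ for $x\ge n^{-17}$.*

*(b) $V(x)=O(\theta\log n)$ for $x\ge\xi\sqrt n$.*

*(c) $V(\xi y)=\tau\big((1-y)_++o(1)\big)$ for $y$ in any fixed compact subset of $(0,\infty)$.*

**Proof.** Each loss multiplies $x$ by at least $r$. In (a), a run of $O(\log n)$ losses therefore causes ruin, and the run is interrupted with probability $O(\tau\log n)$.

In (b), we have $u\xi\le n^{-1/2}$, so every outcome of $\mu_0$ multiplies $x$ by at least $\sqrt r$. Survival then requires a prize within $O(\log n)$ periods.

For (c), the largest stake brings safety after a small gain with $Y\ge y/(1-\xi y)$. This gives the lower bound.

For the upper bound, follow an optimal policy along the path of consecutive losses, which has $O(\log n)$ steps. Decompose the event of survival according to the first outcome that is not a loss. Prizes contribute $O(\theta\log n)$. At most one step on the path has $u\xi>1/2$, since a loss at such a step gives $x'\ge y/6$. At the other steps, a small gain leaves $x'\ge\xi y/2$. At the exceptional step, $u\le1/(\xi y)$, so a small gain leaves $x'\ge\xi y/n$ unless $Y>y(1-1/n)$. By (a),

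$$V(\xi y)\le\tau(1-y+y/n)_++O(\tau^2\log^2n+\theta\log n).\qquad\square$$

Let $R(x,e)=\int V\big(rx(1-u(e)\zeta)\big)\,\nu(d\zeta)$. The next lemma compares this reward with the price.

**Lemma 4.** *Let $x\in[x_{N+1},1]$ and $0\le e\le\bar s$.*

*(a) If $e\in T_1\cup T_2$, then $R(x,e)\ge P(e)$. Also, $R(x,e_j)\ge P(e_j)+Sf_j(x)-o(S)$.*

*(b) If $e\in[e_j-\omega,e_j+\tau]$, then $R(x,e)\le P(e)+Sf_j(x)+o(S)$. If $e$ lies in none of these intervals, then $R(x,e)\le P(e)+o(S)$.*

**Proof.** Clearly $R\ge\psi(e)$. At $e=e_j$, the prize of rank $e_j'$ leads to the state $\xi x$. By Lemma 3(c), it adds $SL^j(1-x)+o(S)$. This proves (a).

For (b), ranks up to $e+\omega$ contribute at most $\psi(e+\omega)$. A higher rank $t$ leaves a shortfall of at least a fixed positive multiple of $t-e$. By Lemma 3(b), ranks $t\ge e+d/3$ contribute $o(S)$. Call the ranks in $(e+\omega,e+d/3)$ *near misses*. By Lemma 3(a), they contribute $O(\tau\log n)$ per unit of mass.

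Let $t_0=\max(T\cap[0,e+\omega])$. There are three cases.

*Case 1: $e>t_0+\tau$.* Then $\psi(e+\omega)\le P(e)-\tau/2$. Indeed, $\psi(e+\omega)\le P(t_0)$ unless $t_0=e_j$ and $e+\omega\ge e_j'$. In that event $P(e)-P(t_0)$ is at least of order $\xi$, which dominates $\delta L^j+\tau$. The near misses have mass $O(n^{-2})$ and contribute $o(\tau)$. Hence $R\le P(e)$.

*Case 2: $e\le t_0+\tau$ and $t_0\in T_1\cup T_2$.* Here $\psi(e+\omega)\le P(e)+\omega$. All the mass of the near misses lies in the component of $T$ that contains $t_0$, and it is at most $\tau$. Its contribution is $O(\tau^2\log n)=o(S)$.

*Case 3: $e\le t_0+\tau$ and $t_0=e_j$.* This is the case $e\in[e_j-\omega,e_j+\tau]$. The only near miss with positive mass is $e_j'$, and it leads to $\xi x+O(\tau)=\xi(x+o(1))$. Lemma 3(c) gives the stated bound. □

For $0\le s\le\bar s$, each outcome of $\mu_0$ lowers $s$ by at least $1/2$. Without a prize, ruin occurs within $H$ periods. Thus $v=V/\theta$, regarded as a function of $s$, is bounded on $[-1,\bar s]$.

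Define the *surplus* $D(s)=v(s)-(s+1)$. It is non-positive on $[-1,0)$. Writing $E_0$ for expectation under $\mu_0$, we obtain from (7)

$$Q(x,u(e))/\theta-(s+1)=R(x,e)-P(e)+E_0D(s')+o(S). \tag{8}$$

The maximum of the left side over feasible $e$ is $D(s)$. We next show that the agent can spend her budget almost without waste.

**Lemma 5.** *For each fixed $s_0>3$, we have $D(s)\ge-o(S)$ on $[s_0,\bar s]$.*

**Proof.** By (8) and Lemma 4(a), any feasible $e\in T_1\cup T_2$ gives

$$v(s)\ge P(e)+E_0v(s')-o(S),\quad\text{or equivalently}\quad D(s)\ge E_0D(s')-o(S). \tag{9}$$

Since $u(e)\le r^{3e}-1$, the choice $e$ is feasible whenever $s\ge3e$. Only states up to $\bar s$ are considered below.

Put $\ell_k=3\omega+k(1+\omega)$. Repeated use of $e=\omega$, with the monotonicity of $v$, gives $v(\ell_k)\ge k+1-o(S)$.

For $t\in T_2$, use $e=t$ at the state $\ell_k+1+t$. Since $\tau\xi t=o(S)$, we get

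$$v(\ell_k+1+t)\ge1+(1-\tau)(k+1+t)+\tau v(\ell_k+t)-o(S). \tag{10}$$

The right side is at least $k+2+t-O(\tau)$. For $k\ge1$, it follows that

$$v(\ell_k+t)\ge v(\ell_{k-1}+1+t)\ge k+1+t-O(\tau).$$

Substitute this in (10) and use $\tau^2=o(S)$. We conclude that

$$D(\ell_0+1+t)\ge-O(\tau),\qquad D(\ell_k+1+t)\ge-o(S)\quad(k\ge1). \tag{11}$$

Now let $s\ge2+5n^{-2}$. Take the largest $k\ge0$ such that $s-2-\ell_k\ge4n^{-2}$. Since $T_2$ meets every residue class modulo $d$, we can write

$$s-2-\ell_k=e+t,\qquad t\in T_2,\quad e\in T_1,\quad e<1+5n^{-2}.$$

On $[0,1]$ we have $u(e)\le r^{3e}-1\le r^{e+2}-1$, and at least one inequality is strict. Thus $u(e)<r^{e+2}-1$ also holds slightly beyond 1. As $e+2\le s$, our choice of $e$ is feasible for large $n$.

A loss leads to $\ell_k+1+t$. Hence (9) and (11) give $D(s)\ge-O(\tau)$ on $[2+5n^{-2},\bar s]$. If $s\ge s_0$, then $k\ge1$, and a small gain leaves the state in this last interval. A second application of (9) gives $D(s)\ge-o(S)-O(\tau^2)=-o(S)$. □

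**Proof of Theorem 1.** Fix $i$. For $x\in[x_{i-1},1]$, Lemma 4(b) and (6) give $R-P\le SL^{i-2}+o(S)$. Iterating (8) at most $H$ times, we find that

$$D\le HSL^{i-2}+o(S)\qquad\text{for }x\in[x_{i-1},r].$$

Every outcome of $\mu_0$ takes $J_i$ into this range. For large $n$, pairs in $X_i$ avoid the intervals of Lemma 4(b) with indices $i-1$ and $i$. Therefore

$$Q/\theta-(s+1)\le(H+1)SL^{i-2}+o(S)\qquad\text{on }X_i .$$

On the other hand, $e_{i-1}$ is feasible on $J_i$. By (5), its successors under $\mu_0$ satisfy $s'\ge s_0$ for some fixed $s_0>3$. Lemmas 4(a) and 5, with (6) and (8), give

$$V/\theta-(s+1)\ge(H+3)SL^{i-2}-o(S)\qquad\text{on }J_i .$$

For large $n$, the continuous function $\Theta_i(x)=\theta\big(s+1+(H+2)SL^{i-2}\big)$ thus satisfies $Q_\mu<\Theta_i$ on $X_i$ and $\Theta_i<V_\mu$ on $J_i$.

The mean of $\mu$ is $-1/3+O(\tau+\theta/\omega)$, which tends to $-1/3$. Fix $n$ so large that the preceding inequalities hold for all $i$ and the mean return is below $\bar\rho$.

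Let $\mu_k$ be the convolution of $\mu$ with a $C^\infty$ probability density that is positive exactly on an interval $(0,l_k)$, where $l_k$ exceeds the diameter of the support of $\mu$. Choose these densities to converge weakly to the point mass at zero. By placing a vanishing amount of mass far to the right, arrange that the mean return under $\mu_k$ is exactly $\bar\rho$. The resulting return densities are admissible.

By Lemma 1 and compactness, $Q_{\mu_k}<\Theta_i$ on $X_i$ for large $k$. By stochastic dominance, $V_{\mu_k}\ge V_\mu>\Theta_i$ on $J_i$. No pair in any $X_i$ is optimal, and Lemma 2 applies. □

**Proof of Corollary 1.** Part (i) follows from Theorem 1, since a Hausdorff limit of targets is a target. For (ii), take the graph of $f$ as the target and use uniform continuity.

For (iii), approximate $I\times\{0,1\}$ within $\varepsilon/3$. Consider the wealth levels with an optimal share at most $\varepsilon/3$, and those with an optimal share at least $1-\varepsilon/3$. These two closed sets cover $I$, and both meet every subinterval of length $\varepsilon$. By connectedness, they intersect in that subinterval. □

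### 4.2. A prescribed ruin probability

The notation introduced in Section 4.1 is no longer in force. Apply Lemma 2, and use (6) with $\gamma=1/10$ and $H=0$. These choices do not depend on $r$.

Add an index $*$, with $f_*=0$. Its stake $u_*>0$ will be smaller than all the other stakes and have an irrational ratio to each. Sums and maxima over $j$ now include $*$. Put $\kappa=L^{-N}/20$ and

$$\beta_j=1+\kappa L^jx_j^\gamma,\quad \beta_j'=2\kappa(L^N-L^j)\quad(0\le j\le N),\qquad \beta_*=1,\quad\beta_*'=2\kappa L^N .$$

Thus $1\le\beta_j\le1.05$ and $0\le\beta_j'\le0.1$.

Fix a $C^\infty$ probability density $m$ supported in $[1,2]$. For large $M$, let $\nu$ be the measure on $\chi>0$ with density

$$\frac1Mm\Big(\frac\chi M\Big)\sum_j2\gamma(1+\cos2\pi u_j\chi)+\frac1{M^2}m\Big(\frac{\chi-M^3}{M^2}\Big)\sum_j\Big[2\beta_j(1+\cos2\pi u_j\chi)+2\beta_j'(1+\sin4\pi u_j\chi)\Big].$$

Its mass $\Lambda$ satisfies $1\le\Lambda\le\Lambda_0:=5(N+2)$ for large $M$.

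Let $\{s\}$ denote the fractional part of $s$. The shape of the staircase will be

$$\Omega(x,s)=x^\Lambda\big(\{s\}-\tfrac12\big)-\frac{x^{\Lambda-\gamma}-x^\Lambda}{\pi}\sin2\pi s .$$

For $x\le1$ we have $|\Omega|\le\frac12+\frac1\pi<1$. The Fourier series of $\Omega$ is $-\sum_{k\ge1}A_k(x)\sin2\pi ks$, where $A_1=x^{\Lambda-\gamma}/\pi$ and $A_k=x^\Lambda/(\pi k)$ for $k\ge2$. The weights were chosen so that

$$g_j(x):=\beta_jA_1+\beta_j'A_2=A_1(x)\big[1+\kappa L^Nx^\gamma+\kappa f_j(x)\big]. \tag{12}$$

Put $g=\max_jg_j$, so that $g\ge A_1$, and define

$$F(x,s,u)=\int\Omega(x,s-u\chi)\,\nu(d\chi)+\gamma A_1(x)\sin2\pi s .$$

**Lemma 6.** *As $M\to\infty$, the following hold uniformly for $x\in[x_{N+1},1]$, $s\in\mathbb R$ and $u\in[u_*/4,1/x_{N+1}]$.*

*(a) If $|u-u_j|\le M^{-3/2}$, then $F\ge-g_j(x)-o(1)$. For each $s$, some $u\in[u_j-M^{-3},u_j]$ gives $F=-g_j(x)+o(1)$.*

*(b) If $|u-u_j|>M^{-3/2}$ for all $j$, then $F\ge-0.9A_1(x)-o(1)$.*

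**Proof.** Write $\hat\nu(y)=\int e^{-2\pi\mathrm iy\chi}\nu(d\chi)$, and define $\hat m$ likewise. The Fourier series of $\Omega$ converges boundedly almost everywhere, so

$$F=\gamma A_1\sin2\pi s-\sum_{k\ge1}A_k\operatorname{Im}\big(e^{2\pi\mathrm iks}\hat\nu(ku)\big).$$

We have $|\hat m|\le\hat m(0)=1$ and $\hat m(y)=O(y^{-2})$. Put $\Psi(y)=e^{-2\pi\mathrm iM^3y}\hat m(M^2y)$. For $y\ge u_*/4$,

$$\hat\nu(y)=\sum_j\Big[\gamma\hat m\big(M(y-u_j)\big)+\beta_j\Psi(y-u_j)-\mathrm i\beta_j'\Psi(y-2u_j)\Big]+O\big((My)^{-2}\big).$$

To prove uniformity, it suffices to consider sequences along which $u$ converges, say to $u_\infty$. Up to a total error $o(1)$, the only contributions are the $\gamma$ and $\beta_j$ terms with $ku_\infty=u_j$, and the $\beta_j'$ terms with $ku_\infty=2u_j$. Since the stakes have irrational ratios, at most one $j$ occurs.

In case (a), the $\gamma$ term has $k=1$ and cancels $\gamma A_1\sin2\pi s$ up to $o(1)$. The other two terms have total modulus at most $\beta_jA_1+\beta_j'A_2=g_j$. To attain the bound, take $u=u_j+y/M^3$, where $y\in[-1,0]$ and $s-y\equiv1/4$ modulo 1.

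In case (b), the $\beta_j$ term can contribute only for $k\ge2$, and then $A_k\le A_1/2$. Hence

$$F\ge-(2\gamma+\beta_j/2+\beta_j')A_1-o(1)\ge-0.9A_1-o(1).\qquad\square$$

We now fix the remaining constants. Put

$$K=2^p(\Lambda_0+1),\qquad K_1=K+\Lambda_0+3,\qquad \iota=\frac{\kappa\,x_{N+1}^{\Lambda_0}}{\pi L}.$$

None of these depends on $u_*$ or $M$. Choose $u_*$ and $\eta\in(0,1)$ so small that

$$\Lambda_0D_*+2\eta<\iota/3,\qquad\text{where }D_*=K_1u_*+3\eta\ln(1/x_{N+1}). \tag{13}$$

Then fix $M$ so large that the errors in Lemma 6 are at most $\eta$ and $M^{-3/2}<\min(\varepsilon_1,u_*/2)$.

Next choose a finite measure $\sigma$, with a $C^\infty$ density compactly supported in $(0,\infty)$, such that

$$\Pi(u):=u\int\chi\,d\nu+\frac1p\int\big[(1-u\zeta)_+^p-1\big]\,\sigma(d\zeta)$$

satisfies

$$\big|\Pi(u)+K-K(1-2u/u_*)_+^p\big|\le\eta\qquad(0\le u\le1/x_{N+1}). \tag{14}$$

To obtain $\sigma$, put mass $pK$ at $2/u_*$ and mass $\zeta_0^{-1}\int\chi\,d\nu$ at a sufficiently small $\zeta_0>0$, and smooth both atoms slightly.

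From here on, $h=\ln r$ tends to zero with everything above fixed. Our law is

$$\mu=(1-e^{-ph})\lambda_\infty+e^{-ph}\Big[(1-h\Lambda-h^2|\sigma|-h^3)\lambda_0+h\nu_h+h^2\sigma+h^3\lambda_1\Big].$$

Its components are as follows.

- The *windfall* law $\lambda_\infty$ has a $C^\infty$ density supported in $[h^{-5},2h^{-5}]$.
- The law $\lambda_0$ is that of $\exp(-Y/h^3)$, where $Y$ has density $m$.
- The measure $\nu_h$ is the image of $\nu$ under $\chi\mapsto-h\chi$.
- The law $\lambda_1$ has a $C^\infty$ density that is positive exactly on $(-\varepsilon,3h^{-5})$.

For small $h$ the return density is admissible. Let $U=1-V_\mu$. Recall that $x=e^{-hs}$, and put $\bar s=h^{-1}\ln(1/x_{N+1})$.

**Lemma 7.** *Uniformly on compact subsets of $(0,1]$, we have $U(x)=x^p(1+O(h))$. Consequently $U(x)-x_+^p\to0$ uniformly for $x\le r$.*

**Proof.** A draw from $\lambda_0$ or $\nu_h$ lowers $s$ by at least $1-h^4$. A run of $\lceil s\rceil+1$ such draws causes ruin under any policy. This gives the lower bound on $U$.

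The stake $h^5$ is feasible while $s\ge h^4$. At this stake a windfall brings safety, and no draw lowers $s$ by more than $1+h^4$. The agent therefore has at least $\lfloor s\rfloor$ chances at a windfall, which gives the upper bound. The last assertion follows by monotonicity. □

This proves Theorem 2(ii). To identify the policy we need the next order. Define $Z$ and $q$ by

$$U(x)=e^{-ph(s+1)}\big(1+phZ(s)\big),\qquad 1-Q_\mu(x,u)=e^{-ph(s+1)}\big(1+ph\,q(s,u)\big).$$

By Lemma 7, $Z$ is bounded on $[-1,\bar s]$, uniformly in $h$. On $[-1,0)$ we have $Z(s)=\{s\}+O(h)$. For $s\ge0$ we have $Z(s)=\min_uq(s,u)$.

Insert the definition of $\mu$ and use $e^{-ph(s'-s+1)}=(1-u\zeta)^p$. For the term involving $\sigma$, use the last assertion of Lemma 7. Uniformly for $0\le s\le\bar s$ and feasible $u$, this yields

$$q(s,u)=q_\infty(s,u)+(1-h\Lambda)\int Z(s')\,d\lambda_0+hG(s,u)+o(h), \tag{15}$$

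where

$$G(s,u)=\int Z\big(s-1-h^{-1}\ln(1+uh\chi)\big)\,\nu(d\chi)+\Pi(u).$$

The windfall term $q_\infty$ is non-negative, and it vanishes for $u\ge h^5$.

Our approximation to $Z$ is

$$\tilde Z(s)=\Omega(x,s)+C(x),\qquad C(x)=\frac12-\int_x^1\big(K+g(y)\big)\frac{dy}y,\qquad x=e^{-hs}.$$

Since $\Omega$ has period one in $s$ and $x\,\partial_x\Omega=\Lambda\Omega+\gamma A_1\sin2\pi s$, we have

$$\tilde Z(s)=(1-h\Lambda)\tilde Z(s-1)+h\tilde G(s)+o(h), \tag{16}$$

where $\tilde G(s)=\Lambda C(x)-K-g(x)-\gamma A_1(x)\sin2\pi s$.

The function $\tilde Z$ jumps at the integers, so we exclude small neighborhoods of them. Call $s\in[-1,\bar s]$ *regular* if $s<0$ or $\operatorname{dist}(s,\mathbb Z)\ge h^3(s+1)$. The other points form intervals of length $O(h^2)$.

**Lemma 8.** *For small $h$, we have $|Z-\tilde Z|\le D_*$ at all regular points.*

**Proof.** We first estimate $G$. Suppose that $|Z-\tilde Z|\le D$ at all regular points up to some regular point that is at least $s-1$.

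An irregular point $s'\le s-1$ lies between two of these points, $s_-<s'<s_+$, at distance $O(h^2)$. Monotonicity of $U$ gives $Z(s_+)-o(1)\le Z(s')\le Z(s_-)+o(1)$. Thus every value of $Z$ that appears in $G(s,u)$ is within $D+1$ of $C(x)$ for small $h$. By (14), for every feasible $u$,

$$\Big|G-\tilde G-\big[g+\gamma A_1\sin2\pi s+K(1-2u/u_*)_+^p\big]\Big|\le\Lambda(D+1)+\eta. \tag{17}$$

For $u\ge u_*/4$ we can be more precise. The argument of $Z$ in $G$ is $s-1-u\chi+O(h)$. The set of $\chi$ for which $s-u\chi$ lies within $O(h)$ of an integer has $\nu$-measure $O(h)$. Since $Z$ is bounded,

$$\Big|G-\tilde G-\big[F+g+K(1-2u/u_*)_+^p\big]\Big|\le\Lambda D+\eta+o(1). \tag{18}$$

For $u<u_*/4$, inequality (17) and the choice of $K$ give

$$G-\tilde G\ge1-\Lambda D-\eta. \tag{19}$$

Together with (18) and Lemma 6, this shows that every feasible $u$ satisfies

$$G-\tilde G\ge-\Lambda D-2\eta-o(1). \tag{20}$$

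Suppose now that $\bar u(x)\ge u_*$. Then some index that maximizes $g_j(x)$ has a feasible stake. Indeed, by (12), the index $*$ is a maximizer if $x\ge x_0$. If $x<x_0$, every maximizer has $f_j(x)>0$, so $x<x_j$ and $u_j<\bar u(x)$. Lemma 6(a) and (18) therefore supply a feasible $u'\ge u_*/2$ with

$$G(s,u')-\tilde G(s)\le\Lambda D+2\eta+o(1). \tag{21}$$

Let $D_k$ be the supremum of $|Z-\tilde Z|$ over regular $s<k$. Then $D_0=O(h)$. Take a regular $s\in(k,k+1)$. The stake $h^5$ is feasible there. Under $\lambda_0$, the next state differs from $s-1$ by $O(h^4)$. Both points are regular and lie in $(k-1,k)$. Hence

$$\Big|\int Z(s')\,d\lambda_0-\tilde Z(s-1)\Big|\le D_k+o(h).$$

If $\bar u(x)\ge u_*$, then (15), (16), (20) and (21) give

$$|Z(s)-\tilde Z(s)|\le D_k+h\big(2\eta+o(1)\big).$$

If $\bar u(x)<u_*$, use (17) instead, with the stake $h^5$ for the upper bound. This gives $|Z(s)-\tilde Z(s)|\le D_k+hK_1$.

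The second case requires $hs<u_*$, so it arises for at most $u_*/h+1$ values of $k$. Summing over $k\le\bar s$ bounds the error by

$$K_1u_*+2\eta\ln(1/x_{N+1})+o(1),$$

which is at most $D_*$ for small $h$. □

**Proof of Theorem 2.** It remains to prove (i). By Lemma 8, estimates (18), (19) and (21) hold with $D=D_*$ at every $x\in J$, whether or not $s$ is regular.

Let $(x,u)\in X_i$. We claim that

$$G(s,u)-\tilde G(s)\ge\iota-\Lambda D_*-2\eta-o(1). \tag{22}$$

For $u<u_*/4$, this follows from (19). If $|u-u_j|\le M^{-3/2}$, then $j\ne i-1,i$, so (6) and (12) give $g-g_j\ge\kappa A_1/L\ge\iota$. In the remaining case we use $g-0.9A_1\ge0.1A_1\ge\iota$. In each of the last two cases, (22) follows from (18) and Lemma 6.

Let $u'\ge u_*/2$ be the feasible stake in (21). By (13), (21) and (22),

$$G(s,u)-G(s,u')\ge\iota/3-o(1).$$

We check that the other terms of (15) cannot reverse this comparison. The windfall term is non-negative at $u$ and zero at $u'$.

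The integral $\int U(rx(1-u\zeta))\,\lambda_0(d\zeta)$ is non-increasing in $u$. It varies by only $O(h^3)$ over $u\in[u_*/2,1/x_{N+1}]$. This is because a change of stake in that range amounts to translating $Y$ by $O(h^3)$, and $Y$ has a smooth density. It follows that $\int Z(s')\,d\lambda_0$ at $u$ is at least its value at $u'$, less $O(h^2)$.

Consequently

$$q(s,u)-q(s,u')\ge h\iota/3-o(h)>0$$

for all small $h$, uniformly on the sets $X_i$. No pair in these sets is optimal, and Lemma 2 completes the proof. □
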